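\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{question}{Question}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\psum}{\sideset{}{'}\sum}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{On the Second-Order Term for Optimal Partial\\ Sphere Coverings in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $M_N(d)$ be the largest proportion of the unit sphere in $\R^d$ that can be covered by $N$ caps of measure $1/N$. Hoehner and Kur proved that the optimal proportion for antipodal configurations tends to $1-e^{-1}$ when $N\to\infty$ and $\ln N=o(\sqrt d)$. We find the exponent of the error, with no symmetry assumption: there is an absolute constant $c>0$ such that $M_N(d)=1-e^{-1}+N^{-1+o(1)}$ whenever $N\to\infty$ and $\ln N\le d^c$. For all larger $N$, the error is at most $\exp(-(1-o(1))d^c)$ as $d\to\infty$. For antipodal configurations with $N\to\infty$ and $N\le d^{2-\varepsilon}$, we determine the error up to a factor $1+o(1)$.
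\end{abstract}

\section{Introduction and Main Results}

This paper concerns the error term in a partial covering problem.

\begin{question}
Place $N$ caps, each of normalized surface measure $1/N$, on the sphere $\Sp\subset\R^d$. By how much can the measure of their union exceed $1-e^{-1}$?
\end{question}

Write $M_N(d)$ for the largest measure of such a union. For even $N$, write $V_N(d)$ for the same maximum when the centers form antipodal pairs. Independent uniform centers cover $1-(1-1/N)^N$ on average, which explains the constant. Whether one can do substantially better in high dimensions was asked in \cite{AS,HK-DCG}. The problem goes back to Erd\H{o}s, Few and Rogers \cite{EFR}, who obtained an upper bound of about $0.92334$ for very small caps in large dimension. The fluctuations of the random covering are studied in \cite{HT}.

Hoehner and Kur \cite{HK} proved that $V_N(d)\to1-e^{-1}$ if $N\to\infty$ and $\ln N=o(\sqrt d)$. They replace caps by Gaussian halfspaces and apply \v{S}id\'ak's lemma. Two later results allow arbitrary centers. Mulgund \cite{Mulgund} proved a sharp one-sided comparison for Gaussian maxima, which can take the place of \v{S}id\'ak's lemma in that argument. Jin, Li, Tan and Wang \cite{JLTW} proved that a regular simplex is an optimal configuration when $3\le N\le d+1$. These results do not give the size of the error when $N$ is much larger than $d$: the passage to Gaussian space already changes the problem at order $\ln^2N/d$. We show that the true error can be far smaller than this.

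\begin{theorem}\label{T:main}
There are absolute constants $c,C>0$ such that for all $d,N\ge3$, with $D=\min\{\ln N,\ln d\}$,
\[
\frac1{3eN}\le M_N(d)-(1-e^{-1})\le C\,N^{-1+C\frac{\ln D}{D}}+Ce^{-d^{c}} .
\]
In particular, if $N\to\infty$ and $\ln N\le d^c$, then
\[
M_N(d)=1-e^{-1}+N^{-1+o(1)}.
\]
\end{theorem}

Thus $M_N(d)\to1-e^{-1}$ whenever $d,N\to\infty$, with no relation between the two. If $N\le d^a$ for a fixed $a$, the error is at most $(\ln N)^{O_a(1)}/N$. For even $N$ the same bounds hold for $V_N(d)$. In that case we can identify the second term exactly when $N$ is subquadratic.

\begin{theorem}\label{T:anti}
Fix $\varepsilon>0$. If $N=N(d)$ is even, $N\to\infty$ and $N\le d^{2-\varepsilon}$, then
\[
V_N(d)=1-e^{-1}+\frac{1+o(1)}{e}\left(\frac1N+\frac{2\ln^2N}{\max\{N,2d\}}\right).
\]
\end{theorem}

For Theorem \ref{T:main} we need an estimate that allows the caps to have different sizes.

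\begin{theorem}\label{T:unequal}
There are absolute constants $c_0,C_0,t_0>0$ with the following property. Let $t_0\le t\le d^{c_0}$ and $D=\min\{t^2,\ln d\}$. Consider finitely many caps
\[
B_i=\{y\in\Sp:\sqrt d\,\ip{y}{x_i}\ge t_i\},\qquad x_i\in\Sp,\quad t\le t_i\le2t,\quad i\in I,
\]
whose measures add up to $v\le2$. Then the measure $F$ of the uncovered set satisfies
\[
F\ge e^{-v}-\mathcal R,\qquad \mathcal R:=\exp\left(-\frac{t^2}2+C_0\,t^2\,\frac{\ln D}{D}\right).
\]
\end{theorem}

\subsection{Notation and Definitions}

The point $y$ is uniform on $\Sp$, and $g$ is a standard Gaussian vector in $\R^d$, with law $\gamma_d$. The standard normal density and distribution function are $\varphi$ and $\Phi$. Given unit vectors $x_i$, put $X_i=\sqrt d\,\ip y{x_i}$ and $\rho_{ij}=\ip{x_i}{x_j}$. Sums over $i,j$ run over ordered pairs.

If $r<d$ of the $x_i$ have an invertible Gram matrix $R$, the corresponding $X_i$ have joint density
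\begin{equation}\label{density}
w_R(\xi)=\frac{\Gamma(d/2)}{(\pi d)^{r/2}\,\Gamma((d-r)/2)\sqrt{\det R}}\left(1-\frac{\xi^{\mathsf T}R^{-1}\xi}{d}\right)_+^{(d-r-2)/2}.
\end{equation}
Let $\mu$ be the law of a single $X_i$. We have $\Pr(X_i\ge u)\le e^{-u^2/2}$ for $u\geq0$, and $\Pr(X_i\ge u)=(1+O(d^{-1/2}))\Phi(-u)$ for $0\le u\le d^{1/10}$.

Let $P_k$ be the ultraspherical polynomials of $\Sp$, normalized by $P_k(1)=1$, and let $n_k$ be the dimension of the space of spherical harmonics of degree $k$. The polynomials $h_k(\xi)=\sqrt{n_k}\,P_k(\xi/\sqrt d)$ are orthonormal for $\mu$. We use the following classical facts:
\begin{gather}
\E\,h_k(X_i)h_l(X_j)=\one_{\{k=l\}}P_k(\rho_{ij}),\label{addition}\\
\xi h_k=b_{k+1}h_{k+1}+b_kh_{k-1},\qquad b_k^2=\frac{dk(k+d-3)}{(2k+d-2)(2k+d-4)}\le k,\label{recurrence}\\
P_k(\rho)=\E\big(\rho+\mathrm i\sqrt{1-\rho^2}\,Z\big)^k,\label{laplace}
\end{gather}
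where $Z$ is a coordinate of a uniform point of $\mathbb S^{d-2}$. We also use Tur\'an's inequality $P_k^2\ge P_{k-1}P_{k+1}$ on $[-1,1]$ \cite{Szego}. Finally, a polynomial $f$ of degree at most $m$ on the sphere satisfies the hypercontractive inequality \cite{Beckner}
\begin{equation}\label{hyper}
\|f\|_r\le(r-1)^{m/2}\|f\|_2,\qquad r\ge2.
\end{equation}

\subsection{Proof Outline}

Let $\Lambda$ be the projection of the covering multiplicity $\sum_i\one_{B_i}$ onto the harmonics of degree at most $m$, and let $\omega^2$ be its variance. If the configuration is at least as good as a random one, a Gaussian argument shows that $\omega$ is somewhat small (Lemma \ref{L:start}). It follows that almost all pairs of centers are nearly orthogonal (Lemma \ref{L:sparse}).

The main step, Proposition \ref{P:pair}, shows that $F$ is then controlled by pairwise intersections, up to an error of higher order. To prove it, we run inclusion--exclusion only over nearly orthogonal tuples, where each $\one_{B_i}$ may be replaced by its low-degree part. The tuples that were left out contribute a correction. We evaluate this correction for moderately correlated pairs, and show that it has the favorable sign for strongly correlated pairs.

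Positive definiteness then bounds the pairwise intersections from below. This gives a better bound on $\omega$, and we repeat the argument with a larger $m$. When $N$ is very large, we first restrict the caps to a small random subsphere.

Several of the ingredients are borrowed. The initial Gaussian reduction follows \cite{HK}, and the halfspace estimate in Appendix \ref{A:start} is a relative of the inequalities in \cite{Mulgund,SW}. Separating the neighbors of an index from the other earlier indices is the device of Boppana and Spencer \cite{BS}. The use of positive definite polynomial minorants is the linear programming method \cite{CK,KL}, and the passage to a small sphere is familiar from \cite{KL}. The shifts in Lemma \ref{L:strong} are modeled on Nazarov's argument \cite{Nazarov}.

\section{Discussion}

\paragraph{On the Factor $N^{o(1)}$:}
Random antipodal caps exceed $1-e^{-1}$ by $(1+o(1))/(eN)$ on average. By Theorem \ref{T:anti}, the optimal excess is larger by a factor asymptotic to $2\ln^2N$ when $2d\le N\le d^{2-\varepsilon}$. The gain comes from making the degree-two harmonic part of the multiplicity vanish, which is what a tight frame does. So random coverings have the optimal exponent in the range of Theorem \ref{T:main}, but the factor $N^{o(1)}$ there cannot be replaced by a constant.

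\paragraph{On the Range of $N$:}
The constant $c$ produced by the proof is small, and we have not tried to optimize it. The restriction comes from Lemma \ref{L:tuples}, which needs the inner products within a tuple to be smaller than a negative power of $\ln N$. For $\ln N$ much larger than $d^c$, Theorem \ref{T:main} gives a stretched exponential upper bound, and we do not claim that it is sharp. We do not know whether the error is $N^{-1+o(1)}$ throughout the range $\ln N=o(d)$. The question of monotonicity in $d$ raised in \cite{HK} is not addressed here.

\section{Proofs of the Theorems}\label{S:proofs}

The lower bounds on $M_N(d)$ and $V_N(d)$ are proved in Appendix \ref{A:lower}. Here we prove the upper bounds.

\subsection{The Main Estimates}

Let the caps and $D$ be as in Theorem \ref{T:unequal}. Put $\ell=t^2$, $p_i=\Pr(B_i)$ and $p_{ij}=\Pr(B_i\cap B_j)$. Then $e^{-3\ell}\le p_i\le e^{-\ell/2}$, so $|I|\le2e^{3\ell}$. Set
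\[
\theta=e^{-D/10^5},\qquad \delta=2\sqrt{\ell/d},\qquad q_1=\lceil10^5\ell/D\rceil .
\]
For an integer $q$ with $1000\le q\le q_1$, which we call the \emph{stage}, set
\[
\eta=\theta^q,\qquad m=4q+1,\qquad A=\ell^{4m},\qquad Q=\eta^{-1/100},\qquad \lambda=c_1\ln(1/\eta),\qquad\rho_*=\lambda/\ell .
\]
We choose $c_1$ small, then $c_0$ small, and then $t_0$ large. The constants $c,C$ in the estimates below do not depend on these choices, and $o(1)$ refers to $t\to\infty$. Since $\ln\ell\le2c_0D$, for each constant $C$ that occurs we may assume
\begin{equation}\label{params}
\begin{gathered}
\ell^C\le\theta^{-1},\qquad A^C\le e^\lambda,\qquad e^{C\lambda}\le Q,\qquad m=o(\ell),\qquad m=o(\lambda),\\
e^{-2\ell}\le\eta\le\theta^{1000},\qquad\delta\le\theta^{40000},\qquad 1/\ell\le\rho_*\le2c_1 .
\end{gathered}
\end{equation}

Let $k\le k_0:=\lfloor\ell/16\rfloor$. By \eqref{recurrence}, the zeros $z_1,\dots,z_k$ of $h_k$ satisfy $|z_a|\le2\sqrt k\le t/2$, and
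\[
h_k(\xi)=\frac{1+o(1)}{\sqrt{k!}}\prod_a(\xi-z_a),\qquad P_k(\rho)=(1+o(1))\prod_a\Big(\rho-\frac{z_a}{\sqrt d}\Big).
\]
Hence
\begin{equation}\label{Pk}
|P_k(\rho)|\le2(|\rho|+\delta)^k\quad\text{for all }\rho,\qquad P_k(\rho)\ge\tfrac12(\rho/2)^k\quad\text{for }\rho\ge2\delta .
\end{equation}
Given $B_i$, the variable $X_i-t_i$ is stochastically dominated by an exponential variable of rate $t/2$. Therefore the coefficients $c_{ik}=\E\,\one_{B_i}h_k(X_i)$ satisfy
\begin{equation}\label{cik}
p_i/2\le c_{ik}\le4p_i(3t)^k/\sqrt{k!}\qquad(k\le k_0),
\end{equation}
and $c_{ik}\sim p_it_i^k/\sqrt{k!}$ for fixed $k$. Define
\[
f_i=\sum_{k=0}^mc_{ik}h_k(X_i),\qquad\Lambda=\sum_if_i,\qquad s_k=\sum_{i,j}c_{ik}c_{jk}P_k(\rho_{ij})\ge0,\qquad\omega^2=\Var\Lambda=\sum_{k=1}^ms_k .
\]
Then $\|f_i\|_2\le Ap_i$, and $|f_i|\le Ap_i$ when $|X_i|\le\ell^2$. Also $c_{ik}\le Ap_i$ for $k\le m+4$.

We call $i,j$ \emph{neighbors}, and write $i\sim j$, if $|\rho_{ij}|>\theta^3$. In particular $i\sim i$. A pair of distinct indices is \emph{strong} if $|\rho_{ij}|>\rho_*$, and \emph{weak} otherwise. A weak pair of neighbors is \emph{mild}. Put
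\[
\beta=\sum_{i\sim j}p_ip_j,\qquad\beta_*=\max_j\sum_{i:\,i\sim j}p_i,\qquad\beta_+=\sum_{i\ne j,\ \rho_{ij}>\rho_*}p_ip_j .
\]

\begin{lemma}\label{L:start}
If $F\le e^{-v}$, then $\omega^2\le\eta$ at stage $q=1000$.
\end{lemma}

\begin{lemma}\label{L:sparse}
We have $\beta\le Q(\omega^2+\eta^2)$ and $\beta_*\le Q(\omega+\eta^2)$. If $\omega^2\le\eta^{1.05}$ at a stage $q<q_1$, then $\omega^2\le\eta$ at stage $q+1$.
\end{lemma}

\begin{proposition}\label{P:pair}
If $\omega^2\le\eta$, then
\[
F\ge e^{-v}\Big[1+\frac12\Big(\sum_{\rm weak}p_{ij}-v^2\Big)\Big]+A^3\beta_+-\eta^{1.2}.
\]
If in addition $B_i\cap B_j=\emptyset$ for all distinct neighbors $i,j$, then $F$ equals the first term on the right up to $O(\eta^{1.2})$.
\end{proposition}

\begin{lemma}\label{L:sign}
For odd $r\le m$, let $p_{ij}^{(r)}=\sum_{k=0}^rc_{ik}c_{jk}P_k(\rho_{ij})$.
\begin{enumerate}
\item[(a)] If $|\rho_{ij}|\le2\delta$, then $|p_{ij}-p_{ij}^{(r)}|\le Cp_ip_j(27\ell\delta)^{r+1}+e^{-20\ell}$.
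\item[(b)] If $2\delta\le|\rho_{ij}|\le\rho_*$, then $p_{ij}\ge p_{ij}^{(r)}-e^{-20\ell}$.
\item[(c)] If $\rho_{ij}<-\rho_*$, then $p_{ij}^{(r)}\le0$.
\end{enumerate}
\end{lemma}

Lemma \ref{L:sparse} and Proposition \ref{P:pair} are proved in Section \ref{S:technical}. Lemmas \ref{L:start} and \ref{L:sign} are proved in the Appendix.

\subsection{Proof of Theorem \ref{T:unequal}}

Suppose that $\omega^2\le\eta$ at some stage. By \eqref{addition}, $p_{ij}^{(m)}=\E f_if_j$, and the sum of these numbers over all $i,j$ is $v^2+\omega^2$. Lemma \ref{L:sign} with $r=m$ therefore gives
\[
\sum_{\rm weak}p_{ij}\ge v^2+\omega^2-\sum_i\|f_i\|_2^2-A^2\beta_+-C\eta^2 .
\]
By Proposition \ref{P:pair},
\begin{equation}\label{key}
F\ge e^{-v}\Big(1+\frac{\omega^2}2-\frac12\sum_i\|f_i\|_2^2\Big)-2\eta^{1.2}.
\end{equation}
Let $m_1=4q_1+1$, so that $\ell/D\le m_1\le C\ell/D$. If $C_0$ is large, \eqref{cik} shows that at every stage
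\[
\sum_i\|f_i\|_2^2\le32e^{-\ell/2}\sum_{k\le m_1}\frac{(9\ell)^k}{k!}\le32e^{-\ell/2}\Big(\frac{9e\ell}{m_1}\Big)^{m_1}\le\mathcal R .
\]

Assume that $F<e^{-v}-\mathcal R$. At any stage where $\omega^2\le\eta$, inequality \eqref{key} gives
\[
e^{-2}\omega^2+\mathcal R\le4\eta^{1.2},
\]
and in particular $\omega^2\le\eta^{1.05}$. By Lemmas \ref{L:start} and \ref{L:sparse} and induction, $\omega^2\le\eta$ at every stage. At stage $q_1$ we have $\eta\le e^{-\ell}$, so $\mathcal R\le4e^{-1.2\ell}$. This contradicts $\mathcal R\ge e^{-\ell/2}$. \qed

\subsection{Proof of Theorem \ref{T:main}}

By adjusting $C$, we may assume that $d$ and $N$ are large. Write the caps as $\{y:\ip y{x_i}\ge\alpha\}$, where $0<\alpha<1$.

Suppose first that $t:=\alpha\sqrt d\le d^{c_0}$. Then $1/N\asymp e^{-t^2/2}/t$ and $\ln N\le t^2\le2\ln N$. With $D$ as in Theorem \ref{T:main}, we also have $t\le\ln N\le N^{(\ln D)/D}$. Theorem \ref{T:unequal} with $v=1$ gives $F\ge e^{-1}-CN^{-1+C(\ln D)/D}$.

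Now suppose that $\alpha\sqrt d>d^{c_0}$. Put
\[
t=\frac{d^{c_0}}{200},\qquad\tau=\frac{3t}2,\qquad b=\sqrt{1-\alpha^2},\qquad r=\frac{\tau b}{\alpha\sqrt d}\le\frac1{100},\qquad s=\sqrt{1-r^2}.
\]
Generate the uniform point as $y=sz+rw$, where $z$ is uniform on $\Sp$ and $w$ is uniform on $\Sp\cap z^\perp$. Given $z$, the $i$th cap becomes a cap in the variable $w\in\mathbb S^{d-2}$. Its threshold, in the normalization of Theorem \ref{T:unequal}, is
\[
t_i(z)=\frac{\sqrt{d-1}\,(\alpha-sa)}{r\sqrt{1-a^2}},\qquad a=\ip z{x_i}.
\]

Condition instead on the event $\xi:=\ip y{x_i}\ge\alpha$. The pair $(y,z)$ is exchangeable, so $a=s\xi+r\sqrt{1-\xi^2}\,Z$, with $Z$ as in \eqref{laplace} and independent of $\xi$. By log-concavity of the density of $\xi$, the event $\xi-\alpha>u$ has conditional probability at most $\exp(-(d-3)\alpha u/b^2)$. Hence, with conditional probability at least $1-Ce^{-ct^2}$,
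\[
0\le\xi-\alpha\le\frac{\alpha r^2}{10}\qquad\text{and}\qquad r\sqrt{1-\xi^2}\,|Z|\le\frac{rb\tau}{10\sqrt d}=\frac{\alpha r^2}{10}.
\]
On this event, $0.8\,\alpha r^2\le\alpha-sa\le1.2\,\alpha r^2$ and $|a^2-\alpha^2|\le5\alpha^2r^2=o(b^2)$. It follows that $t\le t_i(z)\le2t$.

Let $v(z)$ be the total measure of the induced caps with $t_i(z)\in[t,2t]$, and $v'(z)$ that of the others. We have $\E v(z)\le1$, and we have just shown that $\E v'(z)\le Ce^{-ct^2}$. Given $z$, the probability that $y$ is uncovered is at least
\[
e^{-1}(2-v(z))-e^{-t^2/3}-v'(z).
\]
This is trivial if $v(z)>2$. Otherwise it follows from Theorem \ref{T:unequal} in dimension $d-1$, the union bound, and the inequality $e^{-v}\ge e^{-1}(2-v)$. Averaging over $z$ gives $F\ge e^{-1}-Ce^{-ct^2}\ge e^{-1}-e^{-d^{c_0}}$. \qed

\subsection{Proof of Theorem \ref{T:anti}}\label{S:anti}

Take an optimal antipodal configuration. By the random construction, $F\le e^{-1}$. Here $v=1$, all the $t_i$ equal $t$, and $\ell\sim2\ln N$. Moreover $D\ge\ell/4$, so $q_1$ is bounded and $A\le\ell^C$. Let $q$ be the first stage with $\eta\le N^{-0.9}$; then $\eta\ge N^{-0.91}$. At this and every earlier stage, $\omega^2\le\eta$ and \eqref{key} imply $\omega^2\le\ell^C/N+C\eta^{1.2}\le\eta^{1.05}$. By Lemmas \ref{L:start} and \ref{L:sparse}, $\omega^2\le\eta$ at stage $q$.

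Write $a_k=c_{ik}^2$, so that $a_0=N^{-2}$ and $a_2\sim2N^{-2}\ln^2N$. Apply Lemma \ref{L:sign} with $r=3$. The set of weak pairs is invariant under replacing $x_j$ by its antipodal partner, so the odd degrees cancel:
\[
\sum_{\rm weak}p_{ij}\ge\sum_{\rm weak}\big(a_0+a_2P_2(\rho_{ij})\big)-O(\ell^6/d^2)-o(1/N).
\]
Note that $\ell^6/d^2=o(1/N)$. The pairs that are not weak are the $2N$ pairs formed by an index with itself or with its partner, and further pairs of total weight $\sum p_ip_j\le2\beta_+$. The latter are absorbed by the term $A^3\beta_+$ in Proposition \ref{P:pair}. Since $\eta^{1.2}\le N^{-1.08}$, we obtain
\begin{equation}\label{antibound}
eF\ge1-\frac1N-a_2\Big(N-\frac12\sum_{i,j}P_2(\rho_{ij})\Big)-o\Big(\frac1N\Big).
\end{equation}
Now $P_2(\rho)=(d\rho^2-1)/(d-1)$. Also $\sum_{i,j}\rho_{ij}^2\ge\max\{2N,N^2/d\}$, where the second bound holds because the Gram matrix has trace $N$ and rank at most $d$. Thus
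\begin{equation}\label{frame}
N-\frac12\sum_{i,j}P_2(\rho_{ij})\le\min\Big\{N,\frac{N(N-2)}{2(d-1)}\Big\}\sim\frac{N^2}{\max\{N,2d\}}.
\end{equation}
Together with \eqref{antibound}, this proves the upper bound on $V_N(d)$. \qed

\section{Technical Lemmas and the Proof of Proposition \ref{P:pair}}\label{S:technical}

\begin{proof}[Proof of Lemma \ref{L:sparse}]
Take $k=2\lfloor q/1000\rfloor$, so that $q/1000\le k\le q/500$. Since $k$ is even, \eqref{Pk} and \eqref{params} give
\[
P_k(\rho)\ge\tfrac12\eta^{0.008}\,\one_{\{|\rho|>\theta^3\}}-2\eta^{30}.
\]
Insert this in $s_k\le\omega^2$ and use $p_i/2\le c_{ik}\le Ap_i$ to get the bound on $\beta$. The bound on $\beta_*$ follows in the same way from
\[
\sum_ic_{ik}P_k(\rho_{ij})=\E(\Lambda-v)h_k(X_j)\le\omega .
\]
If $\omega^2\le\eta^{1.05}$, then $\beta\le2\eta^{1.04}$. For $m<k\le m+4$ we then have $s_k\le A^2(\beta+8(2\theta^3)^k)\le\eta^{1.03}$. So the variance at the next stage is at most $5\eta^{1.03}\le\theta\eta$.
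\end{proof}

For the rest of this section we assume $\omega^2\le\eta$. Then
\begin{equation}\label{sparse}
\beta\le2Q\eta,\qquad\max_ip_i\le\beta_*\le2Q\sqrt\eta .
\end{equation}
Put $K=\lceil10\ell\rceil$ and $\kappa=\theta^2$.

\subsection{Nearly Orthogonal Caps}

A set of indices is \emph{free} if no two distinct members are neighbors. A \emph{core} is a set of at most $3K$ indices that is free, or is free except for one mild pair. The empty set is a core. For $J\subset I$ and a core $T$, let $J_T$ be the set of $i\in J$ that have no neighbor in $T$. Write
\[
B_S=\bigcap_{i\in S}B_i,\qquad p_S=\prod_{i\in S}p_i,\qquad\bar f_S=\prod_{i\in S}f_i\one_{\{|X_i|\le\ell^2\}}.
\]

\begin{lemma}\label{L:tuples}
Let $T$ be a core.
\begin{enumerate}
\item[(a)] If $S\subset I_T$ is free and $|S|\le K$, then
\[
\Pr(B_S\mid B_T)=(1+o(1))p_S\qquad\text{and}\qquad\Pr(B_S\mid B_T)=\E[\bar f_S\mid B_T]+O(\eta^2p_S).
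\]
\item[(b)] The point $y$, conditioned on $B_T$, can be coupled with an unconditioned standard Gaussian vector $g$ so that, with probability at least $1-e^{-\ell^3}$, we have $|X_i-\ip g{x_i}|\le\kappa$ for all $i\in I_T$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Gram matrix $R_T$ of $T$ is within $1/4$ of the identity in operator norm. By \eqref{density}, $\Pr(B_T)\ge e^{-C\ell^2}$. So the event $\Omega=\{\max_i|X_i|\le\ell^2\}$ fails with conditional probability at most $e^{-\ell^4/4}$. This is negligible in (a), since $p_S\ge e^{-C\ell^2}$ and $|\bar f_S|\le A^Kp_S$.

(a) Fix $\zeta\in[-\ell^2,\ell^2]^T$. Let $H(\xi)$ be the conditional density of $(X_i)_{i\in S}$ with respect to $\mu^{\otimes S}$, given $(X_i)_{i\in T}=\zeta$. The Gram matrix of $T\cup S$ differs from $R_T\oplus\mathrm{Id}$ by at most $4K\theta^3$ in norm. By \eqref{density}, $H$ extends analytically to the complex polydisc $\max_i|\xi_i|\le1/\theta$, and there
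\[
H=1+O(K^2\theta+\theta^{-7}/d)=1+o(1).
\]
This gives the first claim. It also shows that the Taylor coefficient of $\xi^\alpha$ in $H$ is at most $2\theta^{|\alpha|}$ in absolute value.

Let $u_{ia}$ and $u'_{ia}$ be the integrals of $X_i^a\one_{B_i}$ and $X_i^af_i$ over $\{|X_i|\le\ell^2\}$. For $a\le m$, the two untruncated integrals are equal, so $|u_{ia}-u'_{ia}|\le e^{-\ell^3}$ by the Cauchy--Schwarz inequality. For $a>m$ we have $|u'_{ia}|\le Ap_i\ell^{2a}\le p_i\ell^{6a}$. Thus $|u_{ia}|,|u'_{ia}|\le(1+1/K)p_i\ell^{6a}$ for every $a\geq 0$. Integrating the Taylor series of $H$ term by term, we find that the two sides of the second claim differ by at most
\[
Cp_S\sum_{\alpha:\,\max_i\alpha_i>m}(\theta\ell^6)^{|\alpha|}+p_Se^{-\ell^2}\le CKp_S(\theta\ell^6)^{m+1}+p_Se^{-\ell^2}\le\eta^2p_S .
\]

(b) Let $\Pi$ be the orthogonal projection onto the span of $\{x_i:i\in T\}$. Write $\sqrt d\,y=y_0+\tau w$, where $y_0=\sqrt d\,\Pi y$ and $\tau\geq0$. The vector $w$ is uniform on the unit sphere of $\ker\Pi$ and independent of $y_0$, also under the conditioning. Set $g=g_0+\chi w$, where $g_0$ is standard Gaussian on the span, $\chi$ is a chi variable with $d-|T|$ degrees of freedom, and both are independent of everything else. With probability at least $1-e^{-\ell^3}$,
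\[
\|y_0\|,\|g_0\|\le\ell^3,\qquad|\chi-\tau|\le2\ell^2,\qquad\max_i|\ip w{x_i}|\le2\ell^2/\sqrt d .
\]
For $i\in I_T$ we have $\|\Pi x_i\|\le\theta^3\sqrt{6K}$. Hence $|X_i-\ip g{x_i}|\le C\ell^4(\theta^3+d^{-1/2})\le\kappa$.
\end{proof}

For $J\subset I$, put $v_J=\sum_{i\in J}p_i$, $\Lambda_J=\sum_{i\in J}f_i$ and $\omega_J^2=\Var\Lambda_J$. A primed sum runs over free sets $S$ with $|S|<K$, including the empty set.

\begin{lemma}\label{L:series}
For every $J\subset I$ and every core $T$,
\begin{align}
\psum_{S\subset I}(-1)^{|S|}\Pr(B_S)&=e^{-v}\Big[1+\frac12\Big(\sum_{i\not\sim j}p_{ij}-v^2\Big)\Big]+O(\eta^{1.4}),\label{seriesA}\\
\psum_{S\subset J_T}(-1)^{|S|}\Pr(B_S\mid B_T)&=e^{-v_J}+O(A\omega_J+\eta^{0.4}).\label{seriesB}
\end{align}
\end{lemma}

\begin{proof}
Since $\sum_Sp_S\le e^2$, Lemma \ref{L:tuples}(a) lets us replace $\one_{B_S}$ by $\bar f_S$ at a total cost of $O(\eta^2)$.

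We use the Mayer expansion with Penrose's tree bound; see \cite{SS}. For $J'\subset I$ it states that, as formal power series,
\[
\Xi(z):=\sum_{S\subset J'\ \rm free}z^{|S|}\prod_{i\in S}f_i=\exp\Big(z\Lambda_{J'}-\frac{z^2}2\sum_{\substack{i,j\in J'\\ i\sim j}}f_if_j+\sum_{r\ge3}e_rz^r\Big),
\]
where
\[
|e_r|\le\frac1{r!}\sum_{\mathcal T}\sum_{i_1,\dots,i_r\in J'}|f_{i_1}\cdots f_{i_r}|\prod_{\{a,b\}\in\mathcal T}\one_{\{i_a\sim i_b\}}
\]
and $\mathcal T$ runs over the $r^{r-2}$ trees on $\{1,\dots,r\}$. On $\Omega$, summing out leaves one at a time gives $|e_r|\le(eA)^r\beta\beta_*^{r-2}$. If also $|\Lambda_{J'}|\le3$, then $|\Xi(z)|\le C$ for $|z|\le e$. By Cauchy's estimate, the terms of degree at least $K$ then contribute $O(e^{-K})$ to $\Xi(-1)$. Therefore
\begin{equation}\label{mayer}
\psum_{S\subset J'}(-1)^{|S|}\bar f_S=\exp\Big(-\Lambda_{J'}-\frac12\sum_{\substack{i,j\in J'\\ i\sim j}}f_if_j\Big)+O(\eta^{1.4}).
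\end{equation}
The double sum is at most $A^2\beta$ in absolute value on $\Omega$.

By \eqref{hyper} with $r=\ell^4$, we have $|\Lambda_J-v_J|\le A\omega_J$ outside an event of probability $e^{-\ell^4}$. The left side of \eqref{mayer} never exceeds $e^{\ell^3}$ in absolute value. So this event and the complement of $\Omega$ are negligible, even after conditioning on $B_T$.

For \eqref{seriesB}, we may assume $A\omega_J\le1/2$, since the left side is $O(1)$. Apply \eqref{mayer} with $J'=J_T$, and note that $|\Lambda_{J_T}-\Lambda_J|\le3KA\beta_*$ on $\Omega$.

For \eqref{seriesA}, take $J'=I$ and expand the exponential around $e^{-v}$. As $|\Lambda-v|\le A\sqrt\eta$, its expectation is
\[
e^{-v}\Big[1+\frac{\omega^2}2-\frac12\sum_{i\sim j}\E f_if_j\Big]+O(\eta^{1.4}).
\]
Finally, $\omega^2-\sum_{i\sim j}\E f_if_j=\sum_{i\not\sim j}\E f_if_j-v^2$, and Lemma \ref{L:tuples}(a) gives $\E f_if_j=p_{ij}+O(\eta^2p_ip_j)$ for $i\not\sim j$.
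\end{proof}

\subsection{Strong Pairs}

We now work in Gaussian space. Put $Y_i=\ip g{x_i}-t_i$. Call $i$ \emph{$u$-active} if $Y_i\ge-u$, and \emph{active} if $Y_i\ge0$. Let $u_1=21t\rho_*$, so that $tu_1=21\lambda$ and $\kappa+1/t\le u_1\le t/20$. The event $\Omega_0=\{\max_i|\ip g{x_i}|\le10t\}$ fails with probability at most $4e^{-47\ell}$. Comparing the joint Gaussian density with the product density gives
\begin{align}
\Pr(\text{all }i\in S\text{ are $u_1$-active})&\le e^{C\lambda}p_S&&\text{if $|S|\le4$ and $S$ has no strong pair},\label{four}\\
\Pr(\text{all }i\in S\text{ are $\kappa$-active})&\le2p_S&&\text{if $|S|\le K$ and $S$ is free}.\label{freeG}
\end{align}
The comparison is made on $[-10t,10t]^S$ for \eqref{four} and on $[-\ell^2,\ell^2]^S$ for \eqref{freeG}.

To condition on $j$ being active, or $\kappa$-active, we replace $g$ by $g^j=g+(\xi-\ip g{x_j})x_j$. Here $\xi$ is an independent standard normal variable conditioned on $\xi\ge t_j$, or on $\xi\ge t_j-\kappa$, respectively. With probability at least $1-e^{-40\ell}$,
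\begin{equation}\label{resample}
|Y_i(g^j)-Y_i(g)|\le20t|\rho_{ij}|\qquad\text{for all }i .
\end{equation}

Let $E_j(u)$ be the event that $j$ and at least one strong neighbor of $j$ are $u$-active. Let $L_j$ be the number of active $i$ that form a weak pair with $j$. Define $\Delta(u)=\sum_j\Pr(E_j(u))$, $\Delta=\Delta(0)$, and
\[
\Theta=\sum_jp_j\sum_{k:\,k\sim j}\Pr\big(k\text{ is $u_1$-active, and so is some $i\ne k$ with $i\sim j$ or $i\sim k$}\big).
\]

\begin{lemma}\label{L:strong}
The following estimates hold.
\begin{enumerate}
\item[(a)] $\Delta(u)\le e^{Ctu}\Delta+e^{-10\ell}$ for $0\le u\le u_1$.
\item[(b)] $\sum_j\Pr\big(E_j(\kappa),\ |\max_{i\in J_j}Y_i|\le\kappa\big)\le C\kappa t\Delta+e^{-10\ell}$ for any sets $J_j\subset I$.
\item[(c)] $\Theta\le\eta^{0.4}\Delta+\eta^{1.4}$.
\item[(d)] $e^{\lambda/9}\beta_+\le2\Delta+\eta^{1.4}$.
\item[(e)] $\sum_j\Pr(E_j(0),\ L_j\le2K)\ge\Delta/2-\eta^{1.3}$.
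\end{enumerate}
\end{lemma}

\begin{proof}
For a nonempty $J\subset I$, let $k(g)$ be the first maximizer of $Y_k$ over $J$. Then $\ip{g-g'}{x_{k(g)}-x_{k(g')}}\ge0$ for all $g,g'$. So for $s\ge0$ and a fixed vector $z$, the map $g\mapsto g+s(z+x_{k(g)})$ is injective. It is also piecewise a translation. If $z=0$ or $z=x_j$, it multiplies the Gaussian measure of any subset of $\Omega_0$ by at least $e^{-20ts-2s^2}$.

(a) If $\rho_{jk}<-0.99$, then $\ip g{x_j+x_k}$ has variance at most $0.02$. So $j$ and $k$ are both $u_1$-active with probability at most $e^{-90\ell}$, and we may discard such pairs. Let $J$ consist of the remaining strong neighbors of $j$, and take $z=x_j$ and $s=100u$. The map raises both $Y_j$ and $Y_{k(g)}$ by at least $u$. Hence $\Pr(E_j(u))\le e^{Ctu}\Pr(E_j(0))+e^{-40\ell}$. Now sum over $j$.

(b) Take $J=J_j$, $z=0$ and $s=3\kappa a$, for the integers $0\le a\le1/(3\kappa t)$. The map raises $\max_JY_i$ by exactly $s$ and changes each $Y_i$ by at most $1/t$. The images of the event in question are therefore disjoint subsets of $E_j(\kappa+1/t)$. Now apply (a).

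(c) The cases in which $i,k$ form a strong pair contribute at most $\beta_*\Delta(u_1)$. By \eqref{four}, the others contribute at most $2e^{C\lambda}\beta\beta_*$. Use (a) and \eqref{sparse}.

(d) Let $u=t\rho_*/4$ and fix $j$. For $k\ne j$ with $\rho_{jk}>\rho_*$, let
\[
H_k=\{Y_k\ge-u,\ Y_j\le-u/\rho_{jk}\}.
\]
On $H_k$, the index $k$ is active for $g^j$. If $\rho_{jk}\le1/8$, then $H_k$ contains $\{Y_k\ge-u,\ \ip g{x_j}\le3t/4\}$, which has probability at least $\frac12\Pr(Y_k\ge-u)$. If $\rho_{jk}>1/8$, then $H_k$ holds whenever $k$ is $u$-active and $j$ is not $u_1$-active. In both cases, the probability that $H_k$ occurs and no other $H_{k'}$ does is at least
\[
\tfrac12\Pr(Y_k\ge-u)-\Pr(k\text{ and some $i\ne k$ with $i\sim j$ are $u_1$-active}).
\]
Also $\Pr(Y_k\ge-u)\ge\frac12e^{\lambda/8}p_k$. Summing over $k$ and $j$ gives $\Delta\ge\frac18e^{\lambda/8}\beta_+-\Theta$. Now use (c).

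(e) We bound $\sum_j\Pr(j\text{ active},\ L_j>2K)$ by passing to $g^j$. Suppose \eqref{resample} holds and $L_j(g^j)>2K$. Then either two mild neighbors of $j$ are $u_1$-active for $g$, or at least $2K$ indices are $\kappa$-active for $g$. The first case contributes at most $2\Theta$ in total. In the second case, one of the following occurs for $g$:
\begin{itemize}
\item At least $K$ of the events $E_i(\kappa)$ hold. This has probability at most $\Delta(\kappa)/K$.
\item There are $K$ indices that are $\kappa$-active and contain no strong pair. They include either two disjoint mild pairs or a free set of size $K-2$. By \eqref{four} and \eqref{freeG}, this has probability at most $Q\beta^2+2^{K}/(K-2)!$.
\end{itemize}
The total is at most $C\Delta/K+2\Theta+C\eta^{1.9}\le\Delta/2+\eta^{1.3}$.
\end{proof}

\subsection{Proof of Proposition \ref{P:pair}}

Order $I$ by independent uniform labels in $[0,1]$. We argue for a fixed order, and write $\E_<$ for the average over orders. Let $U(J)$ be the event that $y\notin B_i$ for all $i\in J$. For a free set $S$, put
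\[
J^S=\{i\in J:\ i<s\text{ and }i\not\sim s\text{ for all }s\in S\},\qquad G_j(J)=B_j\cap U(J^{\{j\}})\cap\bigcup_{k\in J,\ k<j,\ k\sim j}B_k .
\]
Splitting the covered set according to the first cap that contains $y$ gives
\[
\one_{U(J)}=1+\sum_{j\in J}\one_{G_j(J)}-\sum_{j\in J}\one_{B_j}\one_{U(J^{\{j\}})}.
\]
Iterating this identity, we obtain
\begin{equation}\label{expansion}
\one_{U(J)}=\psum_{S\subset J}(-1)^{|S|}\one_{B_S}\Big(1+\sum_{j\in J^S}\one_{G_j(J^S)}\Big)+(-1)^K\sum_{\substack{S\subset J\ \rm free\\|S|=K}}\one_{B_S}\one_{U(J^S)}.
\end{equation}
By Lemma \ref{L:tuples}(a), the last sum has expectation at most $2^{K+1}/K!\le e^{-10\ell}$. The same bound holds conditionally on $B_T$ if $T$ is a core and $J\subset I_T$.

\medskip\noindent\emph{Step 1: a rough conditional estimate.}
Let $T$ be a core with $|T|\le2K$, and apply \eqref{expansion} to $J_T$. By Lemma \ref{L:tuples}(b) for the core $T\cup S$, together with \eqref{four},
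\[
\sum_{j\in(J_T)^S}\Pr\big(G_j((J_T)^S)\mid B_{T\cup S}\big)\le\Delta(\kappa)+Q\beta+e^{-10\ell}.
\]
Together with \eqref{seriesB} and Lemma \ref{L:strong}(a), this gives
\begin{equation}\label{rough}
\Pr(U(J_T)\mid B_T)=e^{-v_J}+O(A\omega_J+\eta^{0.4}+\Delta).
\end{equation}

Now apply \eqref{expansion} to $J=I$. Split $G_j(I^S)$ into two events. Let $G_j^1(S)$ be the part on which $y\in B_k$ for some mild neighbor $k<j$ of $j$ in $I^S$, and let $G_j^2(S)$ be the rest. Then
\begin{equation}\label{split}
F=\Sigma_0+\Sigma_1+\Sigma_2+O(e^{-10\ell}),\qquad\Sigma_a=\psum_{S\subset I}(-1)^{|S|}\sum_{j\in I^S}\Pr(B_S\cap G_j^a(S))\quad(a=1,2),
\end{equation}
where $\Sigma_0$ is the left side of \eqref{seriesA}. If distinct neighboring caps are disjoint, then $\Sigma_1=\Sigma_2=0$ and $p_{ij}=0$ for mild pairs. This proves the second assertion of the proposition.

\medskip\noindent\emph{Step 2: mild pairs.}
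Write $J^-=\{i:i<j\}$ and $J^+=\{i:i>j\}$. For $j\in I^S$, we replace the indicator of $G_j^1(S)$ by
\[
\sum_k\one_{B_j\cap B_k\cap U(J^-_T)},\qquad T=S\cup\{j,k\},
\]
where $k$ runs over the mild neighbors of $j$ in $I^S$ with $k<j$. The error is at most the number of such $k$ for which $y\in B_j\cap B_k\cap B_i$ for some $i\in I^S\setminus\{k\}$ that is either a mild neighbor of $j$, or a neighbor of $k$ but not of $j$. To estimate it, remove the conditioning on $B_S$ by Lemma \ref{L:tuples}(b). Then remove the conditioning on $j$ by \eqref{resample}. Both $k$ and $i$ form weak pairs with $j$, so both are $u_1$-active for the resulting Gaussian vector. The total error in $\Sigma_1$ is therefore $O(\Theta+e^{-10\ell})$.

After the replacement, $\Sigma_1$ becomes
\[
\sum_{\substack{k<j\\ \rm mild}}p_{jk}\psum_{S\subset J^+_{\{j,k\}}}(-1)^{|S|}\Pr(B_S\mid B_j\cap B_k)\,\Pr(U(J^-_T)\mid B_T).
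\]
Apply \eqref{rough} to the last factor, and then \eqref{seriesB} with the core $\{j,k\}$. Since $v_{J^-}+v_{J^+}=v-p_j$, the inner sum equals
\[
e^{-v}+O(A\omega_{J^-}+A\omega_{J^+}+\eta^{0.4}+\Delta).
\]
Given the label of $j$, the other indices belong to $J^\pm$ independently and with a common probability. Hence
\[
\E_<\,\omega_{J^\pm}^2\le2\omega^2+3\sum_i\|f_i\|_2^2\le2\eta+3A^2\beta,
\]
so $A\,\E_<\,\omega_{J^\pm}\le\eta^{0.4}$. For mild pairs, $p_{jk}\le Qp_jp_k$ by \eqref{four} and Lemma \ref{L:tuples}(b) with $T=\emptyset$. Using \eqref{sparse} and Lemma \ref{L:strong}(c), we conclude that
\begin{equation}\label{mild}
\E_<\,\Sigma_1=\frac{e^{-v}}2\sum_{\rm mild}p_{jk}+O(\eta^{1.3}+\eta^{0.4}\Delta).
\end{equation}

\medskip\noindent\emph{Step 3: strong pairs.}
Let $\phi_j$ be the maximum of $Y_i$ over the strong neighbors $i<j$ of $j$. Let $\psi_j$ be the maximum of $Y_i$ over all other $i<j$. An empty maximum is $-\infty$. The Gaussian counterpart of $G_j^2(S)$ is
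\[
\widetilde G_j=\{Y_j\ge0,\ \phi_j\ge0,\ \psi_j<0\},
\]
which does not depend on $S$. Use the coupling of Lemma \ref{L:tuples}(b) for the core $S$. If the coupling succeeds and exactly one of $G_j^2(S)$ and $\widetilde G_j$ occurs, then $E_j(\kappa)$ occurs, and moreover
\begin{itemize}
\item one of $|Y_j|$, $|\phi_j|$, $|\psi_j|$ is at most $\kappa$, or
\item the first maximizer in $\phi_j$ or in $\psi_j$ has a neighbor in $S$.
\end{itemize}
The first case is handled by Lemma \ref{L:strong}(b). For the second, note that the law of $g$ does not depend on $S$, and that the sets $S$ containing a neighbor of a given index have total weight $\sum p_S\le e^2\beta_*$. Thus replacing $\Pr(G_j^2(S)\mid B_S)$ by $\Pr(\widetilde G_j)$ changes $\Sigma_2$ by at most
\[
C(\kappa t+\beta_*)\Delta+Ce^{-10\ell}\le\theta\Delta+Ce^{-10\ell}.
\]
By Lemma \ref{L:tuples}(a) and \eqref{sparse}, the coefficient of $\Pr(\widetilde G_j)$ is
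\[
\psum_{S:\,j\in I^S}(-1)^{|S|}\Pr(B_S)=\prod_{i>j}(1-p_i)+o(1)\ge e^{-3}.
\]

Fix $g\in E_j(0)$ with $L_j\le2K$, and fix an active strong neighbor of $j$. With probability at least $(2K+2)^{-2}$, this neighbor precedes $j$ and $j$ precedes all $L_j$ active weak partners. In that case $\widetilde G_j$ occurs. By Lemma \ref{L:strong}(e),
\begin{equation}\label{strong}
\E_<\,\Sigma_2\ge c\ell^{-2}(\Delta/2-\eta^{1.3})-\theta\Delta-Ce^{-10\ell}\ge2\ell^{-3}\Delta-\eta^{1.3}.
\end{equation}

Average \eqref{split} over the order, and insert \eqref{seriesA}, \eqref{mild} and \eqref{strong}. This gives
\[
F\ge e^{-v}\Big[1+\frac12\Big(\sum_{\rm weak}p_{ij}-v^2\Big)\Big]+\ell^{-3}\Delta-C\eta^{1.3}.
\]
By Lemma \ref{L:strong}(d) and \eqref{params}, $\ell^{-3}\Delta\ge A^3\beta_+-\eta^{1.4}$, and the proposition follows. \qed

\appendix
\section{Appendix}

\subsection{Lower Bounds}\label{A:lower}

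As in \cite{HK-DCG,HK}, independent uniform centers leave an expected uncovered measure of $(1-1/N)^N$, and independent antipodal pairs leave $(1-2/N)^{N/2}$. Both are at most $e^{-1-1/(2N)}\le e^{-1}-1/(3eN)$. This proves the lower bound in Theorem \ref{T:main}, and its analogue for $V_N(d)$.

For Theorem \ref{T:anti}, put $n=N/2$. If $n\le d$, take $n$ orthonormal vectors and their negatives. If $n>d$, we use a harmonic frame. Choose a uniformly random subset $\mathcal F$ of $\{1,\dots,\lfloor(n-1)/2\rfloor\}$ of size $\lfloor d/2\rfloor$, and let
\[
x_a=\sqrt{2/d}\,\big(\cos(2\pi fa/n),\sin(2\pi fa/n)\big)_{f\in\mathcal F},\qquad a=1,\dots,n.
\]
If $d$ is odd, append the coordinate $1/\sqrt d$. These are unit vectors with $\sum_ax_ax_a^{\mathsf T}=(n/d)\,\mathrm{Id}$. For $a\ne b$, the mean of $\ip{x_a}{x_b}$ is $O(1/d)$. By Hoeffding's inequality for sampling without replacement \cite{Hoeffding} and the union bound, some $\mathcal F$ gives
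\[
|\ip{x_a}{x_b}|\le5\sqrt{(\ln N)/d}\le2\delta\qquad\text{for all }a\ne b.
\]
Take these vectors and their negatives.

In both cases $\sum_{i,j}\rho_{ij}^2=\max\{2N,N^2/d\}$, so equality holds in \eqref{frame}. Work at the stage chosen in Section \ref{S:anti}. We have $s_k=0$ for odd $k$, $s_2\le2Na_2$, and $s_k\le A^2(2/N+2(3\delta)^4)$ for $4\le k\le m$. Hence $\omega^2\le\ell^C/N\le\eta$. Distinct neighboring caps are antipodal, and therefore disjoint. The second assertion of Proposition \ref{P:pair} and Lemma \ref{L:sign}(a) now show that equality holds in \eqref{antibound}, up to $o(1/N)$. This proves the lower bound in Theorem \ref{T:anti}. \qed

\subsection{Proof of Lemma \ref{L:start}}\label{A:start}

We first prove an estimate for halfspaces. Suppose that $t/2\le\tau_i\le3t$ and $w:=\sum_i\Phi(-\tau_i)\le4$. Let $\mathcal K_J=\{g:\ip g{x_i}\le\tau_i\text{ for all }i\in J\}$. We claim that
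\begin{equation}\label{halfspace}
\gamma_d(\mathcal K_J)\ge\prod_{i\in J}\big(1-(1+e^{-\ell/10})\Phi(-\tau_i)\big).
\end{equation}
In particular, $\gamma_d(\mathcal K_I)\ge e^{-w}-Ce^{-\ell/10}$.

We use induction on $|J|$. By the divergence theorem, $b:=\int_{\mathcal K_J}g\,d\gamma_d$ is a linear combination of the $x_i$, $i\in J$, with nonpositive coefficients. Hence $\ip b{x_i}\le0$ for some $i\in J$. Let $\mathcal K'=\mathcal K_{J\setminus\{i\}}$. By induction $\gamma_d(\mathcal K')\ge e^{-5}$, so the mean of $\ip g{x_i}$ given $\mathcal K'$ is at most $e^5\varphi(\tau_i)$.

By Pr\'ekopa's theorem, the law of $\ip g{x_i}$ given $\mathcal K'$ has a log-concave density with respect to $\gamma_1$. It is therefore the law of $\psi(\xi)$, where $\xi$ is standard normal and $\psi$ is increasing and $1$-Lipschitz \cite{Caffarelli}. For every $z\ge0$, take expectations in $\psi(z)-z\le\psi(\xi)-\xi+(\xi-z)_+$ to get
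\[
\psi(z)\le z+e^5\varphi(\tau_i)+\varphi(z).
\]
With $z=\tau_i-e^{-\ell/9}$ this gives $\psi(z)\le\tau_i$. Thus
\[
\Pr(\ip g{x_i}>\tau_i\mid\mathcal K')\le\Phi(-z)\le(1+e^{-\ell/10})\Phi(-\tau_i),
\]
and \eqref{halfspace} follows.

Now put $t_i'=t_i-d^{-1/3}$ and $v'=\sum_i\Phi(-t_i')=v+O(d^{-1/4})$. Writing $y=g/\|g\|$ and using the concentration of $\|g\|$, we get
\[
F\ge\Pr(\ip g{x_i}\le t_i'\text{ for all }i)-e^{-\ell}.
\]
Write $g=\ell^{-1/2}g_1+(1-1/\ell)^{1/2}g_2$, with $g_1,g_2$ independent standard Gaussian vectors, and set
\[
\Gamma=\sum_i\Pr(\ip g{x_i}>t_i'\mid g_1),\qquad\E\Gamma=v'.
\]
If $g_1\in\Omega_0$, the thresholds for $g_2$ lie in $[t/2,3t]$. So \eqref{halfspace} gives
\[
F\ge\E\,e^{-\Gamma}\one_{\{\Gamma\le4\}}-Ce^{-\ell/10}.
\]
Since $v'\le2.1$, for all $x\ge0$ we have
\[
e^{-x}\one_{\{x\le4\}}\ge e^{-v'}(1+v'-x)+c\min\{1,(x-v')^2\}.
\]
The hypothesis $F\le e^{-v}$ therefore implies $\E\min\{1,(\Gamma-v')^2\}\le Ce^{-D/10}$. As $\Gamma\ge0$, it follows that
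\[
\|\Gamma-v'\|_1=2\E(v'-\Gamma)_+\le Ce^{-D/20}.
\]
By Gaussian hypercontractivity, $\|\Gamma\|_2\le\sum_i\Phi(-t_i')^{1/(1+1/\ell)}\le C$. For each $j$, a direct computation and H\"older's inequality now give
\[
\frac12\sum_ip_i\rho_{ij}^2\le\frac1\ell\sum_it_i'\varphi(t_i')\rho_{ij}^2=\E(\Gamma-v')(\ip{g_1}{x_j}^2-1)\le C\|\Gamma-v'\|_1^{1/2}\|\Gamma-v'\|_2^{1/2}\le Ce^{-D/40}.
\]
At stage $1000$ we have $m=4001$ and $\eta=e^{-D/100}$. By \eqref{Pk},
\[
\omega^2\le CA^2\sum_{i,j}p_ip_j(|\rho_{ij}|+\delta)\le CA^2(e^{-D/80}+\delta)\le\eta .\qquad\qed
\]

\subsection{Proof of Lemma \ref{L:sign}}

Write $\rho=\rho_{ij}$, and suppose first that $|\rho|\le\rho_*$. By \eqref{laplace}, $P_k(\rho)^2\le\E W^k$, where $W=\rho^2+(1-\rho^2)Z^2$. If $c_1$ is small enough, then
\[
\sum_{k>k_0}P_k(\rho)^2\le\|W\|_{2k_0}^{k_0}\,\|(1-W)^{-1}\|_2\le C(\rho_*^2+C\ell/d)^{k_0}\le e^{-40\ell}.
\]
By \eqref{addition}, the pair $(X_i,X_j)$ has the density
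\[
\mathcal H(\xi,\zeta)=\sum_{k\ge0}h_k(\xi)h_k(\zeta)P_k(\rho)\ge0
\]
with respect to $\mu\otimes\mu$. The part $\mathcal H_{>k_0}$ of the series with $k>k_0$ has $L^2$ norm at most $e^{-20\ell}$. Part (a) follows on estimating the terms with $r<k\le k_0$ by \eqref{Pk} and \eqref{cik}.

For (b), fix $\xi,\zeta\in[t,\sqrt d]$ and put $\alpha_k=h_k(\xi)h_k(\zeta)P_k(|\rho|)$ for $k\le k_0$. These numbers are positive. The ratio
\[
\frac{n_{k+1}}{n_k}=\frac{(2k+d)(k+d-2)}{(2k+d-2)(k+1)}
\]
is decreasing in $k$. So Tur\'an's inequality shows that $(\alpha_k)$ is log-concave, and hence unimodal.

If $\rho>0$, the terms of $\mathcal H$ with $r<k\le k_0$ are positive. If $\rho<0$, the $k$th term is $(-1)^k\alpha_k$, and there are two cases. If $\alpha_0\le\dots\le\alpha_r$, then the sum over $k\le r$ is nonpositive, because $r$ is odd. Otherwise $\alpha_r\ge\dots\ge\alpha_{k_0}$, and the sum over $r<k\le k_0$ is nonnegative. Since $\mathcal H\ge0$, in every case
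\[
\mathcal H(\xi,\zeta)\ge\sum_{k\le r}h_k(\xi)h_k(\zeta)P_k(\rho)-|\mathcal H_{>k_0}(\xi,\zeta)|
\]
almost everywhere on $[t,\sqrt d]^2$. Integrating over $\{\xi\ge t_i,\ \zeta\ge t_j\}$ proves (b).

For (c), let $k<m$. The interlacing of zeros and \eqref{recurrence} give
\[
\frac{h_{k+1}(\xi)}{h_k(\xi)}\ge\frac t{2\sqrt m}\quad(\xi\ge t),\qquad\frac{P_{k+1}(|\rho|)}{P_k(|\rho|)}\ge\frac{|\rho|}2 .
\]
The terms of $p_{ij}^{(r)}$ alternate in sign, and the ratio of consecutive absolute values is at least $\ell\rho_*/(8m)=\lambda/(8m)\ge1$. As $r$ is odd, their sum is nonpositive. \qed

\end{document}
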